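# A Short Proof of Lagrangian Duality for Q-Function Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the theorem of Huang (2022) that the nonlinear Lagrangian of the Q-form Bellman equation has *strong duality* in finite episodic learning processes. The proof constructs a saddle point by applying one telescoping identity twice, once to a greedy policy and once to an optimal policy. It needs no fixed-point theorem, stationary distribution, or duality theorem from optimization. It also shows that the conjugate policy of the Lagrangian, originally required to be optimal, can be arbitrary. The paper then uses the same lemmas to give short proofs of the other two theorems of that work.

## 1. Introduction

An optimal decision rule can be described in two ways: by the values of the state-action pairs, or by how often those pairs are visited. The Lagrangian method joins the two descriptions, with a Q-function as the primal variable and visit counts as the multipliers.

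Huang (2022) developed this method for undiscounted episodic tasks. The main theorem there (Theorem 2) says that the minimax and maximin values of the Lagrangian both equal the optimal total reward, even though the Bellman operator is nonlinear.

The original proof rests on two bodies of theory. On the primal side, it derives a closure property from irreducibility and positive recurrence. An induction on sets of states then shows that a power of the Bellman operator is a contraction. The fixed point of this power is transferred to the operator itself, and is proved to be optimal and to solve the primal problem. On the dual side, the proof moves between episodes and stationary distributions through an ergodic formula of Huang (2020).

Our main contribution is a proof that needs neither body of theory (Section 3). After checking that episodes end from every starting point, we sum the Bellman residuals along one episode. Under a greedy policy, this sum shows that the best of finitely many candidates solves the Bellman equation. Under an optimal policy, it gives the matching lower bound on the Lagrangian. The complete argument is Appendix B. It takes about a page, and uses only the Markov property and the interchange of an absolutely convergent sum with an expectation. Its ingredients are classical, and Section 5 credits them.

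Secondly, the result is somewhat stronger than the original: duality holds for every conjugate policy.

Lastly, the same lemmas yield Huang's theorems on maximin Q-functions and on state-dependent discounting (Section 4). The duality proof uses neither of these.

## 2. Problem Formulation

We work in the setting of Huang (2022). A finite Markov decision process has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, rewards $R(s)$, transition probabilities $P(s'|s,a)$, an initial distribution $\rho$, and a set $\mathcal S_\bot\subseteq\mathcal S$ of **terminal states**. A policy $\pi(a|s)$ is stationary and may be randomized. We write $x=(s,a)$ and $X_t=(S_t,A_t)$ for state-action pairs. The **termination time** is
$$T=\inf\{t\ge 1: S_t\in\mathcal S_\bot\}.$$
The symbol $\mathbf E_\pi$ refers to running $\pi$ from a terminal state at time $0$.

The process is an **Episodic Learning Process** (ELP) under the following conditions.

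- **(E1)** $\mathbf E_\pi[T]<\infty$ for every policy $\pi$.
- **(E2)** $P(\cdot|s,a)=\rho$ for every terminal state $s$ and every action $a$.
- **(E3)** Every non-terminal state is visited with positive probability under some policy.

Condition (E3) is the convention, invoked in Appendix B.1 of Huang (2022), that unreachable states are left out of $\mathcal S$. Appendix A below determines exactly when duality survives without it.

A policy is **optimal** if it maximizes $J(\pi)=\mathbf E_\pi\big[\sum_{t=1}^T R(S_t)\big]$. Let $\mathcal Q$ be the set of real functions on $\mathcal S\times\mathcal A$, ordered pointwise. A policy is **$Q$-greedy** if at each state $s$ it uses only maximizers of $Q(s,\cdot)$. The **Bellman operator** is
$$\mathcal BQ(x)=\sum_{s'}P(s'|x)\Big(R(s')+\mathbb 1[s'\notin\mathcal S_\bot]\max_{a}Q(s',a)\Big).\tag{1}$$

Finally, $\mathbf E^x_\pi$ refers to the process that starts at an arbitrary pair $X_0=x$ and follows $\pi$ from time $1$ on. The **on-policy value** of $\pi$ is
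$$Q_\pi(x)=\mathbf E^x_\pi\Big[\sum_{t=1}^T R(S_t)\Big],$$
which is well defined by Lemma 1.1 below. By (E2),
$$Q_\pi(s,a)=J(\pi)\qquad\text{whenever } s\in\mathcal S_\bot.\tag{2}$$

## 3. An Explicit Saddle Point

**Definition** (Huang, 2022). The **Lagrangian** with **conjugate policy** $\pi$ is
$$\mathcal L_\pi(Q,\lambda)=\mathbf E_\pi[Q(X_T)]+\sum_x\lambda(x)\,(\mathcal BQ-Q)(x),\qquad Q\in\mathcal Q,\ \lambda\ge0 .$$

The Lagrangian involves all pairs $x$, while (E1) only concerns episodes that begin according to $\rho$. Our first lemma closes this gap.

**Lemma 1.1.** *In a finite ELP, $\mathbf E^x_\pi[T]<\infty$ for every policy $\pi$ and every pair $x$.*

*Proof idea:* Otherwise an agent could act at random until it meets a state from which $\pi$ has infinite expected termination time, and copy $\pi$ on such states. This violates (E1). See Appendix B.1. ∎

The second lemma sums the residuals $\mathcal BQ-Q$ along an episode.

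**Lemma 1.2.** *In a finite ELP, for every $Q\in\mathcal Q$, policy $\pi$ and pair $x$,*
$$Q(x)+\mathbf E^x_\pi\Big[\sum_{t=0}^{T-1}(\mathcal BQ-Q)(X_t)\Big]\ \ge\ Q_\pi(x),\tag{3}$$
*with equality if $\pi$ is $Q$-greedy.*

*Proof idea:* The sum telescopes, leaving the rewards and the nonnegative gaps $\max_aQ(S_t,a)-Q(X_t)$. See Appendix B.2. ∎

We can now state the duality theorem. As usual, the inner extrema are read as a supremum and an infimum, which may be infinite. The outer extrema are attained.

**Theorem 1.** *In a finite ELP, let $\mu$ be an optimal policy. Then for every conjugate policy $\pi$,*
$$\min_{Q\in\mathcal Q}\max_{\lambda\ge0}\mathcal L_\pi(Q,\lambda)=\max_{\lambda\ge0}\min_{Q\in\mathcal Q}\mathcal L_\pi(Q,\lambda)=J(\mu).\tag{4}$$

*Proof idea:* Among the on-policy values of deterministic policies, let $Q^*$ have the largest sum of entries. The equality case of (3) forces $\mathcal BQ^*=Q^*$, so $\mathcal L_\pi(Q^*,\cdot)$ is a constant no larger than $J(\mu)$. Next, let $\lambda^*$ count the expected visits in an episode of $\mu$ that begins where an episode of $\pi$ ended. The average of (3) is then exactly the statement $\mathcal L_\pi(\cdot,\lambda^*)\ge J(\mu)$. See Appendix B.3 for the complete proof. ∎

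Theorem 2 of Huang (2022) is the case $\pi=\mu$. The restriction can be dropped because $\pi$ only selects the terminal pair at which an episode starts, and the reset (E2) erases that choice.

## 4. Maximin Points and Generalized Discounting

Huang (2022) calls a solution of the following problem a **maximin Q-function**:
$$\max_Q\ \mathbf E_\pi[Q(X_T)]\qquad\text{s.t.}\qquad Q\le\mathcal BQ.\tag{5}$$
Theorem 6 of that paper proves, by induction over reachable states, that such functions induce optimal policies. Lemma 1.2 gives this directly, together with a guarantee for every feasible point.

**Theorem 2.** *In a finite ELP, let $\pi$ be any conjugate policy. If $Q\le\mathcal BQ$ and $\tau$ is $Q$-greedy, then $J(\tau)\ge\mathbf E_\pi[Q(X_T)]$. If $Q$ solves (5), then $\tau$ is optimal.*

See the proof in Appendix C.1.

For $\gamma:\mathcal S\to[0,1]$, let $\mathcal B^\gamma$ be the operator (1) with $\gamma(s')$ in place of the indicator. Our last statement is Theorem 1 of Huang (2022), on which the original duality proof was built.

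**Theorem 3.** *In a finite ELP, suppose $\gamma<1$ on $\mathcal S_\bot$. Then $\mathcal B^\gamma$ has exactly one fixed point, and $(\mathcal B^\gamma)^nQ$ converges to it for every $Q\in\mathcal Q$. Every policy greedy for the fixed point of $\mathcal B$ is optimal.*

*Proof idea:* With zero rewards, the iterates of the constant function $1$ decrease to a limit. A nonzero limit would have a greedy policy that never terminates, contrary to Lemma 1.1. Hence some power of $\mathcal B^\gamma$ is a contraction. See Appendix C.2. ∎

## 5. Related works

The closest work is Huang (2022). The Lagrangian and the three theorems are due to that paper, apart from the extensions noted above, and we know of no other published proof of its duality theorem. Two of its ideas remain in our proof. Splicing two policies, as in Lemma 1.1, appears in its Appendix B.1. The identity behind Lemma 1.2 is a version of its Lemma 2.2, which was derived from the ergodic formula of Huang (2020). We prove the identity directly and for every starting pair, which lets it handle the primal side too.

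The individual techniques are standard in dynamic programming. Summing residuals along a trajectory underlies potential-based shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002). The choice of $Q^*$ is the policy improvement argument of Howard (1960) and Blackwell (1962), which Veinott (1969) developed for transient models. Visit counts as dual variables go back to Manne (1960). The contraction property used for Theorem 3 is familiar from stochastic shortest path problems in which all policies terminate (Bertsekas and Tsitsiklis, 1991).

Another possible route uses the convexity of the constraint $Q\ge\mathcal BQ$. This convexity is the basis of convex Q-learning (Mehta and Meyn, 2020; Lu and Meyn, 2023), and Lu et al. (2022) study the dual program for deterministic systems. One could combine linear programming duality with the theory of stochastic shortest paths (Bertsekas and Tsitsiklis, 1991; Guillot and Stauffer, 2017). That route still needs an argument like Lemma 1.1 to verify its hypotheses, and it then imports a duality theorem and an optimality theorem. Appendices B.2 and B.3 replace both imports.

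## A. On the Reachability Convention

Nothing in this appendix is needed for Theorems 1–3. It shows that (E3) cannot simply be deleted, and that adopting it loses nothing.

Take one action and two states. The first state is terminal, has reward $0$, and carries all the mass of $\rho$. The second is non-terminal, has reward $1$, and leads to itself. Then (E1) and (E2) hold and $J=0$. But $\mathcal BQ-Q=1$ at the second state for every $Q$, so the minimax value is $+\infty$. Infeasibility of this kind is the only obstruction.

**Proposition 4.** *Under (E1) and (E2) alone, (4) holds if and only if some $Q^0\in\mathcal Q$ satisfies $Q^0\ge\mathcal BQ^0$.*

*Proof.* If there is no such function, then $\sup_\lambda\mathcal L_\pi(Q,\lambda)=+\infty$ for every $Q$, and (4) fails.

Suppose $Q^0$ exists. Let $\mathcal S'$ consist of the terminal states and the reachable states. No action leads out of $\mathcal S'$, so it is an ELP, and Appendix B.3 provides $Q^*=Q_\sigma$ and $\lambda^*$ on it. Applying (3) to $Q^0$ and $\sigma$ gives $Q^0\ge Q^*$ on $\mathcal S'\times\mathcal A$.

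Outside $\mathcal S'$, put $Q^*=Q^0$ and $\lambda^*=0$. Then $Q^*\le Q^0$ everywhere, so outside $\mathcal S'$ we have $\mathcal BQ^*\le\mathcal BQ^0\le Q^0=Q^*$. The added states therefore contribute nonpositive terms to $\mathcal L_\pi(Q^*,\lambda)$ and nothing to $\mathcal L_\pi(Q,\lambda^*)$. Thus $\mathcal L_\pi(Q^*,\lambda)\le J(\mu)\le\mathcal L_\pi(Q,\lambda^*)$ still holds for all $Q$ and $\lambda\ge0$, which gives (4). ∎

## B. Proofs of the Lagrangian Duality (Section 3)

### B.1 Proof of Lemma 1.1

Let $h(s)$ be the expectation of $T$ when $\pi$ is run from $S_0=s$, and let $C=\{s:h(s)=\infty\}$. By (E1) and (E2), $C$ contains no terminal state. Put $M=\max_{s\notin C}h(s)<\infty$. Once $\pi$ has left $C$, the expected remaining time is at most $M$. So from any state of $C$, the expected time that $\pi$ takes to leave $C$ is infinite.

Suppose $C\ne\emptyset$. By (E3), there is a path from the support of $\rho$ to $C$ in which each step has positive probability under some action. Take a shortest such path. Only its last state lies in $C$. It contains no terminal state, since the next state would lie in the support of $\rho$ and would start a shorter path.

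Let the policy $\beta$ copy $\pi$ on $C$ and choose actions uniformly elsewhere. With positive probability, $\beta$ follows this path into $C$ without terminating. It then stays in $C$ for an infinite expected time. Hence $\mathbf E_\beta[T]=\infty$, contrary to (E1).

So $C=\emptyset$, and $\mathbf E^x_\pi[T]\le1+M$ for every $x$. ∎

### B.2 Proof of Lemma 1.2

The history $X_0,\dots,X_t$ determines whether $t<T$. Given this history, $\mathcal BQ(X_t)$ is by (1) the conditional expectation of
$$R(S_{t+1})+\mathbb 1[S_{t+1}\notin\mathcal S_\bot]\max_aQ(S_{t+1},a).$$
These terms are bounded and $\mathbf E^x_\pi[T]<\infty$, so we may sum over $t<T$:
$$\mathbf E^x_\pi\Big[\sum_{t=0}^{T-1}\mathcal BQ(X_t)\Big]=Q_\pi(x)+\mathbf E^x_\pi\Big[\sum_{t=1}^{T-1}\max_aQ(S_t,a)\Big].$$
Subtract $\mathbf E^x_\pi\big[\sum_{t=1}^{T-1}Q(X_t)\big]$ from both sides. Since $X_0=x$, the left side becomes the left side of (3). The right side becomes
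$$Q_\pi(x)+\mathbf E^x_\pi\Big[\sum_{t=1}^{T-1}\Big(\max_aQ(S_t,a)-Q(X_t)\Big)\Big].$$
Each summand is nonnegative, and it vanishes almost surely if $\pi$ is $Q$-greedy. ∎

### B.3 Proof of Theorem 1

**The Q-function.** Among the finitely many deterministic policies, choose $\sigma$ to maximize $\sum_xQ_\sigma(x)$, and put $Q^*=Q_\sigma$. Conditioning on the first step gives
$$Q^*(x)=\sum_{s'}P(s'|x)\Big(R(s')+\mathbb 1[s'\notin\mathcal S_\bot]\,Q^*\big(s',\sigma(s')\big)\Big)\le\mathcal BQ^*(x).$$
Let $\tau$ be a deterministic $Q^*$-greedy policy. For $Q^*$ and $\tau$, (3) is an equality in which all residuals are nonnegative. Keeping only the residual at $t=0$ yields
$$Q_\sigma=Q^*\le\mathcal BQ^*\le Q_\tau .$$
By the choice of $\sigma$, neither inequality can be strict at any pair. Thus $\mathcal BQ^*=Q^*$, and (2) gives
$$\mathcal L_\pi(Q^*,\lambda)=J(\sigma)\le J(\mu)\qquad\text{for all }\lambda\ge0.\tag{6}$$

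**The multiplier.** Let $\nu$ be the distribution of $X_T$ under $\mathbf E_\pi$. Draw $X_0$ from $\nu$, follow $\mu$ from then on, and let $\lambda^*(y)$ be the expected number of visits to $y$ before time $T$:
$$\lambda^*(y)=\sum_x\nu(x)\,\mathbf E^x_\mu\Big[\sum_{t=0}^{T-1}\mathbb 1[X_t=y]\Big]\in[0,\infty).$$
Write (3) for the policy $\mu$ and average it over $x\sim\nu$. The left side is $\mathcal L_\pi(Q,\lambda^*)$. The right side is $J(\mu)$ by (2), because $\nu$ is supported on terminal pairs. So
$$\mathcal L_\pi(Q,\lambda^*)\ge J(\mu)\qquad\text{for all }Q\in\mathcal Q.\tag{7}$$

**Conclusion.** By (7), $\sup_\lambda\mathcal L_\pi(Q,\lambda)\ge J(\mu)$ for every $Q$, and by (6) equality holds at $Q^*$. By (6), $\inf_Q\mathcal L_\pi(Q,\lambda)\le J(\mu)$ for every $\lambda\ge 0$, and by (7) equality holds at $\lambda^*$. This proves (4). ∎

*Remark.* Inequality (7) holds for any policy $\mu$, optimal or not. At $Q=Q^*$ it reads $J(\sigma)\ge J(\mu)$. So $\sigma$ is optimal, and in particular an optimal policy exists.

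## C. Proofs of the Further Consequences (Section 4)

### C.1 Proof of Theorem 2

If $Q\le\mathcal BQ$ and $\tau$ is $Q$-greedy, the equality case of (3) gives $Q_\tau\ge Q$. By (2),
$$J(\tau)=\mathbf E_\pi[Q_\tau(X_T)]\ge\mathbf E_\pi[Q(X_T)].$$
The function $Q^*$ of Appendix B.3 is feasible for (5), and its objective value is the optimal reward $J(\sigma)$. So if $Q$ solves (5), then $J(\tau)\ge J(\sigma)$ and $\tau$ is optimal. ∎

### C.2 Proof of Theorem 3

Let $D$ be the operator $\mathcal B^\gamma$ with all rewards set to zero. It is continuous, monotone and positively homogeneous, and $|\mathcal B^\gamma Q-\mathcal B^\gamma Q'|\le D|Q-Q'|$ pointwise. Hence
$$|(\mathcal B^\gamma)^nQ-(\mathcal B^\gamma)^nQ'|\le\|Q-Q'\|_\infty\,D^n\mathbf 1.\tag{8}$$
Since $0\le D\mathbf 1\le\mathbf 1$, the functions $D^n\mathbf 1$ decrease to some $u\ge0$ with $Du=u$.

Suppose $m=\max u>0$, and let $u(x)=m$. Since $Du(x)=m$, every possible successor $s'$ of $x$ has $\gamma(s')=1$ and $\max_au(s',a)=m$. So $s'$ is non-terminal, and a $u$-greedy action there gives another pair of value $m$. A $u$-greedy policy started at $x$ therefore never terminates, contrary to Lemma 1.1.

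Thus $u=0$, and by (8) some power $F=(\mathcal B^\gamma)^n$ is a contraction in the maximum norm. By Banach's fixed-point theorem, $F$ has a unique fixed point $\bar Q$, and $F^kQ\to\bar Q$ for every $Q$. As $\mathcal B^\gamma\bar Q$ is also fixed by $F$, it equals $\bar Q$. Each of the $n$ subsequences $F^k(\mathcal B^\gamma)^rQ$, for $0\le r<n$, tends to $\bar Q$. So the iterates of $\mathcal B^\gamma$ converge to $\bar Q$ from every $Q$, which also proves uniqueness.

For $\mathcal B$ itself, the fixed point is the $Q^*$ of Appendix B.3. By Theorem 2, every $Q^*$-greedy policy $\tau$ satisfies $J(\tau)\ge J(\sigma)$, and is therefore optimal. ∎
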